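# Stochastic breakdown points of Cauchy regression-scale estimators at fixed designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each response in a linear model with $N$ observations and $p$ parameters becomes an outlier independently with probability $\varepsilon$, and that an adversary then chooses the outlying values. We study the asymptotic breakdown threshold $\varepsilon^*$ of the Cauchy regression-scale estimator, for clean responses in general position and a tuning constant asymptotic to $N-p$. Let $q^*$ be the threshold rate at which random loss of observations destroys the rank of the design. If the maximal leverage tends to zero, then $\varepsilon^*=\frac12\big(1-\sqrt{1-q^{*2}}\big)$. For arbitrary designs, $\varepsilon^*$ is positive, or equal to $1/2$, as soon as this is possible for any regression equivariant estimator. For unimodular designs, which include all additive two-way layouts, and for designs whose minimal replication tends to infinity, no regression equivariant estimator has a higher threshold.

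**Key Words.** Stochastic breakdown, Cauchy maximum likelihood, designed experiments, missing observations, leverage, entropy.

## 1. Introduction

Let
$$y=X\beta+z$$
be a linear model with errors $z$ and a fixed design $X=(x_1,\dots,x_N)^\top\in\mathbb R^{N\times p}$ of rank $p<N$. Outliers may occur only in the responses. Write $\mathcal N(X)=\max_{\beta\ne0}\#\{n:x_n^\top\beta=0\}$. Müller (1995) showed that no regression equivariant estimator has a breakdown point above
$$\frac1N\left\lfloor\frac{N-\mathcal N(X)+1}{2}\right\rfloor. \tag{1.1}$$
Mizera and Müller (1999) proved that the Cauchy estimator attains this value when the scale is known. Mizera and Müller (2002) showed that a tuned version attains it, for explosion, when the scale is estimated too.

These results are aimed at designed experiments, yet there (1.1) is often close to zero. For a balanced one-way layout with $p$ cells it is about $1/(2p)$, because all outliers can be put in one cell. Such a number says little about an experiment in which gross errors strike at random. Donoho and Huber (1983) therefore proposed *stochastic breakdown*: the probability that a randomly placed fraction of bad observations causes breakdown. See also Huber and Ronchetti (2009, Section 11.4).

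We show that stochastic breakdown is governed by the simpler problem of missing observations. For a sequence of designs, let $q^*$ be the largest rate at which rows can be lost at random without loss of rank. Let $\varepsilon^*(T)$ be the largest rate of randomly placed outliers, with arbitrary values, that an estimator $T$ withstands. Both are defined in Section 3. Put
$$\eta(q)=\tfrac12\big(1-\sqrt{1-q^2}\big),\qquad g(q)=q(1-q)^{(1-q)/q},$$
with $g(0)=0$ and $g(1)=1$.

Let $T_K$ be the Cauchy regression-scale estimator with tuning constant $K\sim N-p$, and let the clean responses be in general position. For every sequence of designs we prove that
$$\eta(g(q^*))\le\varepsilon^*(T_K)\le q^*/2, \tag{1.2}$$
and that the upper bound holds for all regression equivariant estimators. Our main result concerns designs whose maximal leverage tends to zero, the classical condition of Huber (1973). For these, with no further restriction on $p$ or on the structure of $X$,
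$$\varepsilon^*(T_K)=\eta(q^*). \tag{1.3}$$
This covers the untuned maximum likelihood estimator. We also show that $T_K$ has the highest stochastic breakdown point among regression equivariant estimators at unimodular designs and at designs with growing replication.

Earlier results on patterns of outliers concern special designs. Terbeck and Davies (1998) characterized the identifiable patterns in two-way tables. Candès and Tao (2005) and Dwork et al. (2007) studied the $\ell_1$ estimator at Gaussian designs.

The closest work is in coding theory. Hązła et al. (2021), using an inequality of Samorodnitsky (2020), deduced the correction of random errors at rate $\varepsilon$ from the correction of erasures at rate $q$. They treated binary linear codes of sufficiently large distance, with $2\sqrt{\varepsilon(1-\varepsilon)}<2^q-1$. Their argument counts codewords, so it does not apply over the reals. We obtain (1.2) by following their strategy and counting supports instead. The matroid sampling results of Karger (1998) and Quanrud (2024) bear on the case in which the leverage is much smaller than $1/\log N$, where $q^*=1$. To our knowledge, the exact relation (1.3) is new.

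Section 2 identifies the patterns of outliers that the Cauchy estimator withstands. We prove (1.2) in Section 3 and (1.3) in Section 4. Section 5 treats optimality and examples, and Section 6 concludes.

## 2. Cauchy regression-scale estimators

For $K>0$, let
$$D_K(\beta,\sigma,y)=\sum_{n=1}^N\log\Big(1+\Big(\frac{y_n-x_n^\top\beta}{\sigma}\Big)^2\Big)+K\log\sigma .$$
Let $T_K(y)$ be the set of global minimizers of $D_K$ over $\Theta=\mathbb R^p\times(0,\infty)$. The choice $K=N$ gives maximum likelihood.

We assume throughout that the clean response $y$ is in *general position*: no $\beta$ fits $p+1$ of its coordinates exactly. This holds almost surely if the errors have a joint density.

**Definition 1.** A set $S\subseteq\{1,\dots,N\}$ is *harmless* for an estimator if, for all $\bar y$ that agree with $y$ outside $S$, the estimates exist and lie in one compact subset of the parameter space. Otherwise $S$ *causes breakdown*.

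For $T_K$ the parameter space is $\Theta$, so both explosion and implosion count as breakdown. Its competitors need only keep $\beta$ bounded.

Let $V$ be the column space of $X$. A *support* is a set of the form $\{n:v_n\ne0\}$ with $v\in V$. The smallest nonempty support has $N-\mathcal N(X)$ elements. Taking generic linear combinations shows that unions of supports are supports.

**Theorem 1 (Patterns of outliers).**

*(i) If $|C\cap S|<|C|/2$ for every nonempty support $C$, and $|S|<\min\{K/2,\ N-p-K/2\}$, then $S$ is harmless for $T_K$.*

*(ii) If $|C\cap S|>|C|/2$ for some support $C$, or if $|S|>K/2$, then $S$ causes breakdown of $T_K$.*

*Proof.* **(i)** Constants below may depend on $X$, $y$ and $K$, but not on $\bar y$. Put $\ell(u)=\log\max\{1,|u|\}$. Then $|\log(1+u^2)-2\ell(u)|\le\log2$ and $\ell(u+u')\le\ell(u)+\ell(u')+\log2$. For $v\in V$ and $A_t=\{n:|v_n|>t\}$, let
$$\Delta(v)=\sum_{n\notin S}\ell(v_n)-\sum_{n\in S}\ell(v_n)=\int_1^\infty\big(|A_t\setminus S|-|A_t\cap S|\big)\frac{dt}t .$$

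If a set $A$ is not a support, then some $x_n$ with $n\in A$ is a linear combination of the rows outside $A$. There are finitely many such sets. Hence there is $\Lambda\ge1$ such that, whenever $A_t$ is not a support, $t<|v_n|\le\Lambda t$ for some $n$. These values of $t$ have $dt/t$-measure at most $N\log\Lambda$. At every other $t<\|v\|_\infty$, the difference of the two cardinalities is at least one. Therefore
$$\Delta(v)\ge\ell(\|v\|_\infty)-O(1). \tag{2.1}$$

Write $v=X\beta$ and
$$G(v,\sigma)=\tfrac12\big[D_K(\beta,\sigma,\bar y)-D_K(0,1,\bar y)\big]=\sum_n\Big[\ell\Big(\frac{\bar y_n-v_n}\sigma\Big)-\ell(\bar y_n)\Big]+\frac K2\log\sigma+O(1).$$
Let $\sigma\ge1$. The $n$th summand is at least $\ell(v_n/\sigma)-O(1)$ if $n\notin S$, and at least $-\ell(v_n/\sigma)-\log\sigma-O(1)$ if $n\in S$. Thus
$$G(v,\sigma)\ge\Delta(v/\sigma)+(K/2-|S|)\log\sigma-O(1). \tag{2.2}$$

Now let $\sigma<1$. Then
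$$G(v,\sigma)=G(v,1)+\int_\sigma^1\Big(\#\{n:|\bar y_n-v_n|>t\}-\frac K2\Big)\frac{dt}t+O(1).$$
By general position there is $t_0>0$ such that, for every $v\in V$, at most $p$ indices satisfy $|y_n-v_n|\le t_0$. Consequently
$$G(v,\sigma)\ge\Delta(v)+(N-p-|S|-K/2)\log(1/\sigma)-O(1). \tag{2.3}$$
By (2.1)–(2.3), the nonempty set $\{G\le0\}$ lies in a compact subset of $\Theta$ that does not depend on $\bar y$. This proves (i).

**(ii)** Let $v=Xb$ have support $C$, and put $\bar y=y+tv1_S$ with $t\to\infty$. Uniformly on compact subsets of $\Theta$, we have $D_K=2|C\cap S|\log t+O(1)$. At $(tb,1)$ the value is $2|C\setminus S|\log t+O(1)$, which is eventually smaller.

For the second assertion, note that the residuals $r_n$ of a minimizer satisfy $\sum_n r_n^2/(\sigma^2+r_n^2)=K/2$. If $\bar y_n\to\infty$ for all $n\in S$ while the estimates stay bounded, this forces $|S|\le K/2$. □

## 3. Stochastic breakdown points

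Let $S_t$ be a random subset of $\{1,\dots,N\}$ that contains each index independently with probability $t$. For a set $A$, put
$$V_A=\{v\in V:v_n=0\text{ for }n\notin A\},\qquad\kappa(A)=\dim V_A .$$
Thus $\kappa(A)$ is the rank lost when the rows in $A$ are deleted. It is positive exactly when $A$ contains a nonempty support. Write
$$P_X(q)=\mathrm P\{\kappa(S_q)>0\},\qquad m(q)=\mathrm E\,\kappa(S_q).$$
All limits refer to a sequence of designs and clean responses with $N\to\infty$.

**Definition 2 (Stochastic breakdown point).** The *stochastic breakdown point* of an estimator $T$ and the *loss threshold* of the designs are
$$\varepsilon^*(T)=\sup\{\varepsilon:\mathrm P\{S_\varepsilon\text{ causes breakdown of }T\}\to0\},\qquad q^*=\sup\{q:P_X(q)\to0\}.$$

Both probabilities are nondecreasing in the rate. The outlying values may depend on the whole of $S_\varepsilon$ and $y$.

For $\varepsilon\le1/2$, let $\theta(\varepsilon)=2\sqrt{\varepsilon(1-\varepsilon)}$. This is the inverse function of $\eta$. Define
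$$W(t)=\sum_{C\ne\emptyset}t^{|C|},$$
where the sum runs over the supports. The union bound and Chernoff's inequality give
$$P_X(q)\le W(q),\qquad \mathrm P\{|C\cap S_\varepsilon|\ge|C|/2\text{ for some nonempty support }C\}\le W(\theta(\varepsilon)). \tag{3.1}$$

Adding an index to $A$ increases $\kappa(A)$ by zero or one. The largest support contained in $A$ is
$$A^\circ=\{n\in A:\kappa(A\setminus\{n\})<\kappa(A)\}.$$
Differentiating the product measure therefore gives, for any fixed set $B$,
$$t\,\frac d{dt}\,\mathrm E\,\kappa(S_t\cup B)=\mathrm E\,|(S_t\cup B)^\circ\setminus B|. \tag{3.2}$$

**Proposition 2 (Indistinguishable patterns).** *Let $T$ be regression equivariant. If $\kappa(S\cup S')>0$, then $S$ or $S'$ causes breakdown of $T$. Consequently $\varepsilon^*(T)\le q^*/2$.*

*Proof.* Take $0\ne v=Xb\in V_{S\cup S'}$. The vector $\bar y=y+tv1_S$ agrees with $y$ outside $S$, and $\bar y-tv$ agrees with $y$ outside $S'$. Their regression estimates differ by $tb$, so they cannot both stay bounded. The same argument applies to the set-valued $T_K$.

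For $\varepsilon\le1/2$, split $S_{2\varepsilon}$ by fair coin tosses into two sets. Each has the law of $S_\varepsilon$. The probability of breakdown at rate $\varepsilon$ is therefore at least $P_X(2\varepsilon)/2$. Since $P_X(1)=1$, this also excludes all rates $\varepsilon\ge1/2$. □

**Proposition 3 (Expected loss of rank).** *If $0<r<q<1$ and $P=P_X(q)$, then*
$$m(r)\le\frac{P}{(1-P)\log(q/r)} .$$

*Proof.* The increments of $\kappa$ are zero or one, so the Efron–Stein inequality gives $\operatorname{Var}\kappa(S_t)\le t\,m'(t)$. For $0<t\le q$, the Cauchy–Schwarz inequality then yields
$$m(t)^2\le P\,\mathrm E\,\kappa(S_t)^2\le P\big(m(t)^2+t\,m'(t)\big).$$
Hence $-(1/m)'(t)\ge(1-P)/(Pt)$. Integrate from $r$ to $q$. □

Part (i) of the next proposition is a probabilistic form of the set-pair argument of Bollobás (1965). Inequality (3.3) in its proof is, for $Q=2$ and binary matrices, due to Samorodnitsky (2020).

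**Proposition 4 (Counting supports).**

*(i) For every set $A$ and $0<s<1$,*
$$\sum_{C\subseteq A}s^{|C|}\le(1-s)^{-\kappa(A)},$$
*where the sum runs over all supports contained in $A$, including the empty one.*

*(ii) For $0<q<1$,*
$$W(g(q))\le(1-q)^{-m(q)/q}-1.$$

*Proof.* **(i)** Let $C\subseteq A$ be a support. The subspace $V_C$ of $V_A$ is defined by the equations $v_n=0$, $n\in A\setminus C$. At most $\kappa(A)$ of them suffice; let $B_C$ be the set of their indices. If $S_s$ contains $C$ and avoids $B_C$, then $(S_s\cap A)^\circ=C$. These events are therefore disjoint for different $C$. Each has probability at least $s^{|C|}(1-s)^{\kappa(A)}$.

**(ii)** Let $Q>1$ and $t=(Q^q-1)/(Q-1)$. We claim that
$$\mathrm E\,Q^{\kappa(S_t)}\le Q^{m(q)}. \tag{3.3}$$
Take $S_q$ and $S_t$ independent. Let $A_i$ agree with $S_q$ on $\{1,\dots,i\}$ and with $S_t$ elsewhere, and put
$$F_i=\mathrm E\log_Q\mathrm E\big[Q^{\kappa(A_i)}\mid S_q\big].$$
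The claim is that $F_0\le F_N$.

Fix the first $i-1$ coordinates. Let $e_0$ and $e_1$ be the averages of $Q^\kappa$ over the coordinates after $i$, with $i$ excluded and included respectively. Then $e_1=Q^\delta e_0$ for some $\delta\in[0,1]$. The contributions to $F_{i-1}$ and $F_i$ are
$$\log_Qe_0+\log_Q(1-t+tQ^\delta)\qquad\text{and}\qquad\log_Qe_0+q\delta .$$
The first is convex in $\delta$ and equals the second at $\delta=0$ and $\delta=1$. Hence $F_{i-1}\le F_i$, which proves (3.3).

Now put $s=1-1/Q$. By (i) and (3.3),
$$1+W(ts)=\mathrm E\sum_{C\subseteq S_t}s^{|C|}\le Q^{m(q)}.$$
The choice $Q=(1-q)^{-1/q}$ gives $ts=g(q)$. □

**Theorem 5 (Arbitrary designs).** *If $K/(N-p)\to1$, then*
$$\eta(g(q^*))\le\varepsilon^*(T_K)\le q^*/2 .$$
*In particular, $\varepsilon^*(T_K)$ is positive if and only if some regression equivariant estimator has a positive stochastic breakdown point. It equals $1/2$ if and only if some regression equivariant estimator has stochastic breakdown point $1/2$.*

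*Proof.* Deleting more than $N-p$ rows lowers the rank, so $q^*\le\liminf(1-p/N)$. By the law of large numbers,
$$\mathrm P\big\{|S_\varepsilon|<\min\{K/2,\ N-p-K/2\}\big\}\to1\qquad\text{for }\varepsilon<q^*/2. \tag{3.4}$$

Let $0<q<q^*$. Proposition 3 gives $m(q)\to0$, and Proposition 4 gives $W(g(q))\to0$. The rate $\varepsilon=\eta(g(q))$ is at most $q/2$. By (3.1), (3.4) and Theorem 1(i), $S_\varepsilon$ is harmless with probability tending to one. Letting $q\uparrow q^*$ proves the lower bound.

The upper bound is Proposition 2. The two equivalences follow because $\eta(g(q))>0$ for $q>0$ and $\eta(g(1))=1/2$. □

The lower bound is at least $q^{*2}/(4e^2)$, and the next section shows that this quadratic order cannot be improved. The upper bound is attained if any $p$ rows of $X$ are independent and $p/N$ converges. Indeed, then $q^*=\lim(1-p/N)$, and every nonempty support has more than $N-p$ elements, so Theorem 1(i) applies at all rates below $q^*/2$.

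## 4. Designs with small leverage

Let $h=\max_nx_n^\top(X^\top X)^{-1}x_n$. The orthogonal projection onto $V_A$ is dominated by the projection onto $V$, and its diagonal vanishes outside $A^\circ$. Taking its trace gives
$$\kappa(A)\le h\,|A^\circ|. \tag{4.1}$$
In particular, nonempty supports have at least $1/h$ elements.

Let $\tau=\tau(X)\in(0,1]$ be the solution of $W(\tau)=1$. Then
$$W(t)\le(t/\tau)^{1/h}\qquad\text{for }t\le\tau. \tag{4.2}$$
We show that, when $h\to0$, both union bounds in (3.1) give the exact thresholds. Let $M_w$ denote the number of supports of size $w$.

**Proposition 6 (Below the threshold).** *If $h\to0$ and $\limsup P_X(q)<1$, then $W(t)\to0$ for every $t<q$.*

*Proof.* Fix $t<r<r'<q$ and $s\in(t/r,1)$. By Proposition 3, $m(r')$ is bounded.

Let $C$ be a support of size $w\ge1$, and put $u(x)=\mathrm E\,\kappa(S_x\cup C)$. By (3.2) and (4.1), $xu'(x)\ge u(x)/h-w$. Since $u$ is nondecreasing, integration over $[r,r']$ yields
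$$\big(u(r)/h-w\big)\log(r'/r)\le u(r')\le w+m(r').$$
Thus $u(r)\le chw$, with one constant $c$ for all supports and all designs in the sequence.

Conditionally on $C\subseteq S_r$, the set $S_r$ has the law of $S_r\cup C$. Markov's inequality therefore gives
$$\mathrm P\{C\subseteq S_r,\ \kappa(S_r)\le2chw\}\ge r^w/2 .$$
Sum this over the supports of size $w$. By Proposition 4(i),
$$M_w\,r^w/2\le s^{-w}(1-s)^{-2chw}.$$
Hence
$$W(t)\le2\sum_{w\ge1/h}\Big[\frac t{rs}\,(1-s)^{-2ch}\Big]^w\to0.\qquad\square$$

The converse is harder, because the supports may overlap in an arbitrary way. We plant a majority of outliers on a random support, and show that the planted pattern fits almost entirely inside an ordinary random pattern. Resampling from the posterior of a planted model is an idea used by Mossel et al. (2022) for the spread lemma. The final coupling is that of Marton (1986).

**Proposition 7 (Above the threshold).** *Let $h\to0$, $0<\varepsilon\le1/2$ and $\theta(\varepsilon)>\limsup\tau$. Then, with probability tending to one, $|C\cap S_\varepsilon|>|C|/2$ for some support $C$.*

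*Proof.* Passing to subsequences, we may assume that $\tau$ converges. If $\tau\to0$, then $P_X(\varepsilon)\to1$ by Proposition 6, and $S_\varepsilon$ contains a whole nonempty support. So assume that $\log(1/\tau)\to L<\infty$.

Write $\mathrm H$ for entropy, $\mathrm I$ for mutual information and $\mathrm{KL}$ for relative entropy. Let $\mathrm{kl}(a,b)$ be the relative entropy of two Bernoulli laws. Since $\mathrm{kl}(1/2,\varepsilon)=\log(1/\theta(\varepsilon))<L$, we can fix $a\in(1/2,1)$ and $b\in(0,\varepsilon)$ with $\mathrm{kl}(a,b)=L$.

**Step 1: the planted pattern.** Since $\sum_{w\ge1}M_w\tau^w=1$, there is $w\ge1/h$ with
$$\frac1{w(w+1)}\le M_w\tau^w\le1 .$$
Let $C$ be uniformly distributed over the supports of size $w$. Then $w\to\infty$ and $\mathrm H(C)=Lw+o(w)$.

Given $C$, form a set $R$ by including indices independently, with probability $a$ inside $C$ and $b$ outside. Let $\mu$ be the law of $S_b$, and put
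$$d=\mathrm{KL}(\mathrm{law}(R)\,\|\,\mu).$$
We shall prove that $d=o(w)$.

Put $\lambda_n=\log(a/b)$ if $n\in R$, and $\lambda_n=\log((1-a)/(1-b))$ otherwise. For each fixed set $Y$, the function $\exp(\sum_{n\in Y}\lambda_n)$ of $R$ is a probability density with respect to $\mu$. Hence any random set $Y$, jointly distributed with $R$, satisfies
$$\mathrm I(Y;R)+d=\mathrm E\,\mathrm{KL}(\mathrm{law}(R\mid Y)\,\|\,\mu)\ge\mathrm E\sum_{n\in Y}\lambda_n. \tag{4.3}$$
For $Y=C$ equality holds, and the right side is $Lw$. It follows that
$$\mathrm H(C\mid R)=d+o(w). \tag{4.4}$$

**Step 2: unions of posterior samples.** Fix $j\ge2$. Given $R$, draw $C_1,\dots,C_j$ independently from the conditional law of $C$, and let $Y$ be their union. Then $Y$ is a nonempty support with at most $jw$ elements.

The numbers $\tau^{|A|}$ form a probability distribution on the nonempty supports $A$. Therefore
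$$\mathrm H(Y)\le\log(1/\tau)\,\mathrm E|Y|=L\,\mathrm E|Y|+o(w).$$
By (4.1) and Proposition 4(i) with $s=1-h$, the set $Y$ contains at most $\big((1-h)h^h\big)^{-jw}=e^{o(w)}$ supports. Thus $\mathrm H(C_1,\dots,C_j\mid Y)=o(w)$. Using (4.3), we obtain
$$\begin{aligned}
j\,\mathrm H(C\mid R)=\mathrm H(C_1,\dots,C_j\mid R)&\le\mathrm H(Y)-\mathrm I(Y;R)+o(w)\\
&\le\mathrm E\sum_{n\in Y}(L-\lambda_n)+d+o(w).
\end{aligned}$$

Let $\pi_n=\mathrm P\{n\in C\mid R\}$ and $f_j(u)=j^{-1}\sum_{i=0}^{j-1}(1-u)^i$. Then $\mathrm P\{n\in Y\mid R\}=j\pi_nf_j(\pi_n)$. Together with (4.4), the last display gives
$$\frac{j-1}j\,d\le\sum_n\mathrm E\big[1_{\{n\in C\}}f_j(\pi_n)(L-\lambda_n)\big]+o(w). \tag{4.5}$$

**Step 3: summing over the number of samples.** Put $\rho=a(1-b)/(b(1-a))>1$, so that
$$L-\lambda_n=(a-1_{\{n\in R\}})\log\rho .$$
Let $\pi_n^+$ and $\pi_n^-$ be the values of $\pi_n$ at $R\cup\{n\}$ and $R\setminus\{n\}$. Bayes' formula gives $\pi_n^-\le\pi_n^+\le\rho\,\pi_n^-$.

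Condition on $C$, with $n\in C$, and on $R\setminus\{n\}$. The index $n$ then belongs to $R$ with probability $a$. So the $n$th term in (4.5) equals
$$a(1-a)\log\rho\ \mathrm E\big[1_{\{n\in C\}}\big(f_j(\pi_n^-)-f_j(\pi_n^+)\big)\big].$$

For $0<u\le1$ we have $|f_j'(u)|\le j$, and also
$$-uf_j'(u)=f_j(u)-(1-u)^{j-1}\le\frac1{ju}.$$
Thus $0\le-uf_j'(u)\le\min\{ju,1/(ju)\}$. The sum of these bounds over $j=2,4,8,\dots$ is at most $4$. Integrating with respect to $du/u$ shows that, for every $J$,
$$\sum_{j=2,4,\dots,2^J}\big(f_j(\pi_n^-)-f_j(\pi_n^+)\big)\le4\log\rho .$$
Sum (4.5) over these $J$ values of $j$. Since $|C|=w$, we get
$$Jd/2\le(\log\rho)^2\,w+o(w).$$
As $J$ is arbitrary, $d=o(w)$.

**Step 4: coupling.** Let $r_n$ be the conditional probability of $n\in R$ given $R\cap\{1,\dots,n-1\}$. Take independent uniform variables $U_n$ on $[0,1]$. Generate $R$ and $S_\varepsilon$ together, putting $n\in R$ if $U_n\le r_n$ and $n\in S_\varepsilon$ if $U_n\le\varepsilon$. Then draw $C$ from its conditional law given $R$.

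Pinsker's inequality gives $\mathrm{kl}(r,b)\ge2(r-b)^2\ge2(\varepsilon-b)(r-\varepsilon)_+$. By the chain rule for relative entropy,
$$\mathrm E|R\setminus S_\varepsilon|=\sum_n\mathrm E(r_n-\varepsilon)_+\le\frac d{2(\varepsilon-b)}=o(w).$$
Finally, $|C\cap R|$ is binomial with parameters $w$ and $a$. Hence $|C\cap S_\varepsilon|\ge aw-o_P(w)$. Since $a>1/2$, this completes the proof. □

**Theorem 8 (Exact stochastic breakdown point).** *Let $h\to0$ and $K/N\to1$. Then $q^*=\liminf\tau(X)$ and*
$$\varepsilon^*(T_K)=\tfrac12\Big(1-\sqrt{1-q^{*2}}\Big).$$
*If $\tau(X)$ converges, the probability of breakdown tends to one at every higher rate.*

*Proof.* By (3.1) and (4.2), $q^*\ge\liminf\tau$. Proposition 6 gives the reverse inequality.

Since $p/N\le h$, we have $K/(N-p)\to1$. Let $\varepsilon<\eta(q^*)$. Then $\varepsilon<q^*/2$, and $W(\theta(\varepsilon))\to0$ by (4.2). By (3.1), (3.4) and Theorem 1(i), the probability of breakdown tends to zero.

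Let $\eta(q^*)<\varepsilon\le1/2$. Along any subsequence with $\tau\to q^*$, Proposition 7 and Theorem 1(ii) show that the probability of breakdown tends to one. For $\varepsilon>1/2$, apply the law of large numbers to a single nonempty support. □

## 5. Optimality and examples

Call a design *unimodular* if $V$ is the column space of a totally unimodular matrix. Incidence matrices of bipartite and of directed graphs are totally unimodular. The class therefore contains all additive two-way layouts, including incomplete and unbalanced block designs, and all designs for paired comparisons.

**Theorem 9 (Highest stochastic breakdown point).** *Let $K/(N-p)\to1$. Suppose that either*

*(a) the designs are unimodular, or*

*(b) every design point occurs at least $k$ times, where $k\to\infty$.*

*Then $\varepsilon^*(T)\le\varepsilon^*(T_K)$ for every regression equivariant estimator $T$.*

*Proof.* Let $0<\varepsilon<\varepsilon^*(T)$. By Proposition 2, $\varepsilon<q^*/2\le1/2$.

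**(a)** We use the coset-leader argument of coding theory. Identify sets with binary vectors. Let $\mathcal L$ be the column space of the totally unimodular matrix modulo 2. Every set of rows has the same rank over $\mathbb R$ as over $\mathbb F_2$. So $\kappa(A)$ is also the dimension of $\{c\in\mathcal L:c\subseteq A\}$.

Call $S$ *bad* if $|C\cap S|\ge|C|/2$ for some nonempty support $C$. A uniformly chosen $c\in\mathcal L$ with $c\subseteq C$ contains each index of $C$ with probability $1/2$. Averaging $|c\cap S|-|c\setminus S|$ shows that it is nonnegative for some $c\ne0$. A bad set is therefore not the unique smallest member of its coset modulo $\mathcal L$.

Consider a coset of probability $t$ under the law of $S_\varepsilon$, and let $u$ be the largest probability of one of its members. The bad members have total probability at most $t-u$ if the smallest member is unique. Otherwise they have total probability at most $t\le2(t-u)$.

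Two distinct members $S,S'$ of the coset satisfy $\kappa(S\cup S')>0$. By Proposition 2, at most one member is harmless for $T$. Summing over the cosets gives
$$\mathrm P\{S_\varepsilon\text{ is bad}\}\le2\,\mathrm P\{S_\varepsilon\text{ causes breakdown of }T\}\to0 .$$
Now (3.4) and Theorem 1(i) give $\varepsilon\le\varepsilon^*(T_K)$.

**(b)** Here $h\le1/k\to0$. Let $q<\theta(\varepsilon)$. Treat the groups of identical rows independently, as follows. For a group of size $k'$, draw a binomial variable $B$ with parameters $k'$ and $\varepsilon$, and order the group at random. Put its first $B$ members in $S$ and its last $B$ members in $S'$. Both $S$ and $S'$ have the law of $S_\varepsilon$.

The union $S\cup S'$ covers the group when $B\ge k'/2$. By Cramér's theorem, $\mathrm P\{B\ge k'/2\}^{1/k'}\to\theta(\varepsilon)$. So for large $k$, each group is covered with probability at least $q^{k'}$. Supports are unions of groups, and therefore
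$$\mathrm P\{\kappa(S\cup S')>0\}\ge P_X(q).$$
By Proposition 2, the left side tends to zero. Hence $q\le q^*$, so that $\theta(\varepsilon)\le q^*$. Theorem 8 gives $\varepsilon\le\varepsilon^*(T_K)$. □

In the following examples, $K\sim N-p$.

**Example 1 (Leverage and dimension).** By (3.2) and (4.1), $tm'(t)\ge m(t)/h$. Since $m(1)=p$, this gives $m(q)\le pq^{1/h}$, a form of the sampling bound of Karger (1998). If $h\to0$ and $h\log p\to c$, then $q^*\ge e^{-c}$, and so
$$\varepsilon^*(T_K)\ge\tfrac12\big(1-\sqrt{1-e^{-2c}}\big).$$
Equality holds for the balanced one-way layout with $k=1/h$ observations per cell, because there $P_X(q)=1-(1-q^k)^p$. For $p=2^k$ cells, the stochastic breakdown point is $(2-\sqrt3)/4\approx0.067$. By Theorem 9, no regression equivariant estimator does better.

**Example 2 (Unreplicated factorials).** Take the full two-level factorial design in $f$ factors, with all interactions of order at most $r<f$. The bound (1.1) is at most $2^{-r-1}$.

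With levels coded as 0 and 1, the design reduces modulo 2 to a generator of a Reed–Muller code. Kudekar et al. (2017) proved that Reed–Muller codes whose rates tend to $\gamma\in(0,1)$ have vanishing block error probability under random erasures at every rate below $1-\gamma$. Full rank modulo 2 implies full real rank. So $p/N\to\gamma$ gives $q^*=1-\gamma$. The case $\gamma=0$ follows by enlarging the model.

By Theorem 5, the stochastic breakdown point of $T_K$ is $1/2$ whenever $p/N\to0$, however large $r$ becomes. It is positive for every $\gamma<1$.

**Example 3 (The $\ell_1$ estimator).** Start from a one-way layout with $k^k$ cells of size $k\to\infty$. Perturb it so that any $p$ rows are independent, while $h\le2/k$ and each column keeps more than half of its absolute sum in its own cell. Then $q^*=1$ and $\varepsilon^*(T_K)=1/2$.

For every $\varepsilon>0$, however, $S_\varepsilon$ contains a whole cell with probability tending to one. The column $v$ of that cell satisfies $\sum_{n\in S_\varepsilon}|v_n|>\sum_{n\notin S_\varepsilon}|v_n|$. The contamination $y+tv1_{S_\varepsilon}$ then drives the $\ell_1$ estimator to infinity, by the comparison used for Theorem 1(ii). Its stochastic breakdown point is zero.

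## 6. Conclusion

At designs with vanishing leverage, random gross errors at rate $\varepsilon$ have the same threshold for the Cauchy estimator as random loss of observations at rate $2\sqrt{\varepsilon(1-\varepsilon)}$. The relevant characteristic of the design is the root $\tau(X)$ of $W(\tau)=1$. The worst-case bound (1.1) uses only the lowest exponent of $W$.

The two notions of breakdown also call for different tuning. The constant $K=N-\mathcal N(X)$ maximizes the worst-case lower bound of Mizera and Müller (2002). By Theorem 1(ii), it gives stochastic breakdown point zero whenever $\mathcal N(X)/N\to1$. Our results favor $K=N-p$, which does not require computing $\mathcal N(X)$.

All statements concern global minimizers, and they assert boundedness at each design, with no bound on the bias uniform over designs. Two questions remain open. We have not shown that (1.3) is optimal among equivariant estimators at every sequence of designs with vanishing leverage; Theorems 5 and 9 cover $q^*\in\{0,1\}$, unimodular designs and growing replication. Nor do we know whether $g(q^*)$ can be replaced by $q^*$ in Theorem 5.

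## References

Bollobás, B. (1965). On generalized graphs. *Acta Math. Acad. Sci. Hungar.* **16**, 447–452.

Candès, E. J. and Tao, T. (2005). Decoding by linear programming. *IEEE Trans. Inform. Theory* **51**, 4203–4215.

Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, Wadsworth, Belmont, 157–184.

Dwork, C., McSherry, F. and Talwar, K. (2007). The price of privacy and the limits of LP decoding. In *Proc. 39th ACM Symposium on Theory of Computing*, 85–94.

Hązła, J., Samorodnitsky, A. and Sberlo, O. (2021). On codes decoding a constant fraction of errors on the BSC. In *Proc. 53rd ACM Symposium on Theory of Computing*, 1479–1488.

Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.* **1**, 799–821.

Huber, P. J. and Ronchetti, E. M. (2009). *Robust Statistics*, 2nd ed. Wiley, Hoboken.

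Karger, D. R. (1998). Random sampling and greedy sparsification for matroid optimization problems. *Math. Programming* **82**, 41–81.

Kudekar, S., Kumar, S., Mondelli, M., Pfister, H. D., Şaşoğlu, E. and Urbanke, R. (2017). Reed–Muller codes achieve capacity on erasure channels. *IEEE Trans. Inform. Theory* **63**, 4298–4316.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* **32**, 445–446.

Mizera, I. and Müller, Ch. H. (1999). Breakdown points and variation exponents of robust M-estimators in linear models. *Ann. Statist.* **27**, 1164–1177.

Mizera, I. and Müller, Ch. H. (2002). Breakdown points of Cauchy regression-scale estimators. *Statist. Probab. Lett.* **57**, 79–89.

Mossel, E., Niles-Weed, J., Sun, N. and Zadik, I. (2022). A second moment proof of the spread lemma. arXiv:2209.11347.

Müller, Ch. H. (1995). Breakdown points for designed experiments. *J. Statist. Plann. Inference* **45**, 413–427.

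Quanrud, K. (2024). Quotient sparsification for submodular functions. In *Proc. 35th ACM–SIAM Symposium on Discrete Algorithms*.

Samorodnitsky, A. (2020). An improved bound on $\ell_q$ norms of noisy functions. arXiv:2010.02721.

Terbeck, W. and Davies, P. L. (1998). Interactions and outliers in the two-way analysis of variance. *Ann. Statist.* **26**, 1279–1305.
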